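# A Short Proof of the Dabah–Tirer Theorem on Temperature Scaling and Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

*Temperature Scaling* (TS) is often applied to a classifier before *Conformal Prediction* (CP), and it changes the sizes of the resulting prediction sets. The key theorem in the analysis of this effect by Dabah and Tirer (2025) concerns the probability mass that TS moves out of the top $M$ classes. It gives the sign of the derivative of this mass with respect to the top logit, provided that the margin between the top two logits exceeds an explicit bound. We prove their theorem, with the same constants, in a few lines. Their hypothesis says that two numbers are each below $1/2$, and adding these numbers makes every term of the derivative negative for $T>1$. The case $T<1$ follows by exchanging the two temperatures. The same argument then leads to the best possible bound, which, unlike the original one, is increasing in the temperature.

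## 1. Introduction

A classifier that supports consequential decisions should also report how uncertain it is. TS does this by rescaling the logits so that the softmax values are better calibrated (Guo et al., 2017). CP does it by returning a set of labels that covers the true one with a prescribed probability (Vovk et al., 2005).

Dabah and Tirer (2025) studied what happens when the two are combined. Their key theoretical result (Theorem 4.4 in their paper) is an inequality for the derivative of a "gap function", which compares cumulative softmax sums before and after TS. Its proof bounds a ratio of tail sums by an auxiliary lemma, introduces a margin-dependent constant, and solves the resulting implicit inequality for the margin. These steps are carried out once for $T>1$ and again for $T<1$.

In this work we give a direct proof. Our contributions are the following:

- We prove the theorem at full strength from one identity and one chain of inequalities. The proof uses no lemma and no outside result.
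- We observe that the two temperature branches are the same statement, so only one of them needs an estimate.
- As a by-product, we find the exact margin above which the conclusion always holds. It is continuous at $T=1$, where the original bound is infinite, and strictly increasing in $T$.

## 2. Background and Related Work

We first fix notation and then recall the role of the theorem. There are $C\ge2$ classes, and the softmax of a logits vector $\mathbf z\in\mathbb R^C$ has entries $\sigma_i(\mathbf z)=e^{z_i}/\sum_{k=1}^C e^{z_k}$. We call $\mathbf z$ *sorted* if $z_1\ge\dots\ge z_C$. Its *margin* is $\Delta z=z_1-z_2$.

### 2.1. Temperature Scaling

TS with temperature $T>0$ replaces $\boldsymbol\sigma(\mathbf z)$ by $\boldsymbol\sigma(\mathbf z/T)$. For sorted $\mathbf z$, raising $T$ cannot increase the mass of the top $M$ classes. Indeed, with $\beta=1/T$,

$$
\frac{d}{d\beta}\sum_{i\le M}\sigma_i(\beta\mathbf z)=\sum_{i\le M<j}\sigma_i(\beta\mathbf z)\,\sigma_j(\beta\mathbf z)\,(z_i-z_j)\ge0,
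$$

with equality only if $M=C$ or all the logits coincide. This monotonicity is Theorem 4.1 of Dabah and Tirer (2025), and it also appears in Xi et al. (2025). As Mattei and Loureiro (2026) point out, it is a classical majorization result (see Marshall et al., 2011, p. 189). We claim no novelty for it and do not use it.

### 2.2. Conformal Prediction

The Adaptive Prediction Sets (APS) method (Romano et al., 2020) adds classes in decreasing order of probability until their total mass reaches a threshold computed on held-out data. TS changes both the cumulative masses of a test sample and the threshold. To compare these changes, Dabah and Tirer define the *gap function*

$$
g(\mathbf z;T,M)=\sum_{i=1}^M\sigma_i(\mathbf z)-\sum_{i=1}^M\sigma_i(\mathbf z/T)
$$

and study its dependence on $z_1$. Since $g(\mathbf z;T,C)\equiv0$, a strict sign is possible only for $M\le C-1$. This range is implicit in their theorem, whose proof refers to $z_{M+1}$.

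The only earlier proof of that theorem that we know of is the original one. Xi et al. (2025) analyze the expected set size by a different approach. Mattei and Loureiro (2026) give a shorter proof of another result of Dabah and Tirer, the monotonicity of the entropy under TS.

## 3. Theoretical Analysis

In this section we state the theorem, describe the new argument, and then sharpen the bound. *Complete proofs appear in Appendix A.*

### 3.1. A large margin determines the sign of the derivative

The *bound function* of Dabah and Tirer is

$$
b(T)=\begin{cases}
\max\left\{\dfrac{T}{T-1}\ln\dfrac T4,\ \ \dfrac{T}{T+1}\ln\dfrac{4(C-1)^2}{T}\right\}, & 0<T<1,\\[3mm]
\max\left\{\dfrac{T}{T-1}\ln(4T),\ \ \dfrac{T}{T+1}\ln\big(4T(C-1)^2\big)\right\}, & T>1.
\end{cases}
$$

**Theorem 3.1** (Dabah and Tirer, 2025, Theorem 4.4). *Let $\mathbf z\in\mathbb R^C$ be sorted, let $1\le M\le C-1$, and let $T>0$, $T\ne1$. If $\Delta z>b(T)$, then*

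$$
\nabla_{z_1}g(\mathbf z;T,M)<0\ \text{ when } T>1,\qquad
\nabla_{z_1}g(\mathbf z;T,M)>0\ \text{ when } T<1. \tag{1}
$$

The idea for $T>1$ is as follows. In the variables $x_k=e^{(z_k-z_1)/T}$, the derivative is a sum with one term for each class $j>M$. All the terms are negative as soon as

$$
\lambda\sum_k x_k<\sum_k x_k^T,\qquad\text{where }\lambda=\sqrt{T x_2^{T-1}} .
$$

The right side is at least $1$, and the left side is at most $\lambda+\lambda(C-1)x_2$. The two entries of the maximum in $b(T)$ are exactly the conditions for these two summands to be below $1/2$.

**Comparison with the original proof.** Two elementary ingredients are shared with Dabah and Tirer: the softmax derivative, and the estimate $\sum_kx_k\le1+(C-1)x_2$. Three parts of their argument are no longer needed.

- *The ratio of tail sums and the auxiliary lemma.* We compare the two temperatures class by class, so it suffices that $t^{T-1}$ increases with $t$.
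- *The margin-dependent constant and the implicit inequality.* After a square root is taken, the condition is a sum of two terms, and $b(T)$ can be read off from them.
- *The second round of estimates.* Exchanging the two temperatures only changes the sign of $g$, and it maps one branch of $b$ to the other.

### 3.2. The optimal bound increases with $T$

The rest of the paper is not needed for Theorem 3.1. It shows what the same argument gives when the slack in its last step is removed. Define

$$
\phi(s)=\frac{s\,e^{-s}}{\big(1+(C-1)e^{-s}\big)^2},\qquad s>0 .
$$

**Proposition 3.2.** *The function $\phi$ has a unique maximizer $s_0$. For each positive $T\ne1$, the equation $\phi(s)=\phi(s/T)$ has a unique positive solution $b^*(T)$, and for $s>0$,*

$$
s>b^*(T)\iff (T-1)\big(\phi(s)-\phi(s/T)\big)<0. \tag{2}
$$

*With $b^*(1):=s_0$, the function $b^*$ is continuous and strictly increasing on $(0,\infty)$, and $b^*(T)=T\,b^*(1/T)$.*

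**Theorem 3.3.** *Let $1\le M\le C-1$, let $T>0$, $T\neq1$, and let $\Delta>0$. Conclusion (1) holds for every sorted $\mathbf z\in\mathbb R^C$ with margin $\Delta$ if and only if $\Delta>b^*(T)$.*

The vector that decides the question is $(\Delta,0,\dots,0)$. Such two-level vectors are a familiar test case in estimates that involve the softmax margin.

**Implications of the bounds.** Theorems 3.1 and 3.3 together give $b^*\le b$. The two functions also have different shapes:

- As $T\to1$, we have $b(T)\to\infty$, whereas $b^*(T)\to s_0$. For $C=100$, $s_0\approx5.0$.
- For $T>1$, the function $b$ first decreases and then increases, whereas $b^*$ only increases.

Dabah and Tirer relate the minimum of $b$ on $T>1$ to the temperature at which the mean APS set size peaks. By Theorem 3.3, this minimum is a feature of the estimate and is absent from the exact margin condition. This does not affect the validity of their theorem or of their empirical findings.

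## 4. Guidelines for Practitioners

To certify (1) from the margin alone, one need not compute $b^*$. By (2), it is enough to compare $\phi(\Delta z)$ with $\phi(\Delta z/T)$.

For example, take $C=100$ and $\Delta z=8$, as in the CIFAR-100 discussion of Dabah and Tirer. They report that $b$ covers $T<0.83$ and $1.25<T<2.33$. The exact test covers every $T\ne1$ up to approximately $3.18$.

Note that the test certifies the sign of a derivative. Passing from this sign to the size of a prediction set involves further approximations in their paper, which are not part of the theorem.

## 5. Conclusion

We gave a short, self-contained proof of the key theorem of Dabah and Tirer, based on a class-by-class comparison and a symmetry between the two temperature branches. The same comparison yields the optimal margin bound and shows that it increases with the temperature.

## Appendix A. Proofs

### A.1. Proof of Theorem 3.1

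**Branch $T>1$.** Put $x_k=e^{(z_k-z_1)/T}$, so that $1=x_1\ge x_2\ge\dots\ge x_C>0$. With $S_1=\sum_kx_k$ and $S_T=\sum_kx_k^T$, we have $\sigma_k(\mathbf z/T)=x_k/S_1$ and $\sigma_k(\mathbf z)=x_k^T/S_T$. Since $\sum_{i\le M}\sigma_i=1-\sum_{j>M}\sigma_j$ and $\partial\sigma_j/\partial z_1=-\sigma_1\sigma_j$ for $j\neq1$,

$$
\nabla_{z_1}g(\mathbf z;T,M)=\sum_{j=M+1}^C\frac{x_j}{T}\left(\frac{T x_j^{T-1}}{S_T^2}-\frac1{S_1^2}\right). \tag{3}
$$

Let $\lambda=\sqrt{Tx_2^{T-1}}$. The hypothesis $\Delta z>b(T)$ says precisely that

$$
\lambda=\sqrt T\,e^{-\frac{T-1}{2T}\Delta z}<\tfrac12
\qquad\text{and}\qquad
\lambda(C-1)x_2=\sqrt T\,(C-1)\,e^{-\frac{T+1}{2T}\Delta z}<\tfrac12 .
$$

Adding these inequalities gives

$$
\lambda S_1\le\lambda+\lambda(C-1)x_2<1\le S_T .
$$

Hence $Tx_j^{T-1}\le\lambda^2<S_T^2/S_1^2$ for all $j\ge2$, and every term of (3) is negative.

**Branch $0<T<1$.** Put $\mathbf w=\mathbf z/T$. Directly from the definitions,

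$$
g(\mathbf z;T,M)=-g(\mathbf w;1/T,M)\qquad\text{and}\qquad b(T)=T\,b(1/T). \tag{4}
$$

Thus $\Delta w>b(1/T)$, and the first branch gives $\nabla_{z_1}g(\mathbf z;T,M)=-\frac1T\nabla_{w_1}g(\mathbf w;1/T,M)>0$. $\qquad\blacksquare$

### A.2. Proof of Proposition 3.2

Write $n=C-1\ge1$. Differentiation gives

$$
\frac{s\,\phi'(s)}{\phi(s)}=1-s\tanh\frac{s-\ln n}{2}.
$$

The subtracted term is nonpositive for $0<s\le\ln n$, and it increases strictly from $0$ to $\infty$ on $[\ln n,\infty)$. So $\phi$ increases strictly up to a point $s_0$ and decreases strictly after it. Also, $\phi$ tends to $0$ at both ends of $(0,\infty)$.

Each level $h\in(0,\phi(s_0))$ is therefore attained at exactly two points $u<s_0<v$, which depend continuously on $h$. As $h$ falls from $\phi(s_0)$ to $0$, the point $u$ decreases strictly from $s_0$ to $0$, and $v$ increases strictly from $s_0$ to $\infty$. Hence $v/u$ increases continuously and strictly from $1$ to $\infty$.

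Fix $T>1$. Exactly one level has $v/u=T$. At this level, $v$ is the unique positive solution of $\phi(s)=\phi(s/T)$, and $u$ is the unique positive solution of $\phi(s)=\phi(Ts)$. That is,

$$
b^*(T)=v,\qquad b^*(1/T)=u .
$$

The identity $b^*(T)=Tb^*(1/T)$ follows. So do continuity and strict monotonicity on $(0,\infty)$, by the behavior of $u$ and $v$ described above.

Finally, for $T>1$ the difference $\phi(s)-\phi(s/T)$ is positive at $s=s_0$, negative at $s=Ts_0$, and vanishes only at $b^*(T)$. This proves (2) for $T>1$. Applying it to the pair $(s/T,\,1/T)$ proves (2) for $T<1$. $\qquad\blacksquare$

### A.3. Proof of Theorem 3.3

**Branch $T>1$.** We keep the notation of Appendix A.1 and write $n=C-1$.

*Necessity.* For $\mathbf z=(\Delta,0,\dots,0)$, identity (3) reads

$$
\nabla_{z_1}g(\mathbf z;T,M)=\frac{C-M}{\Delta}\big(\phi(\Delta)-\phi(\Delta/T)\big).
$$

By (2), this is negative only if $\Delta>b^*(T)$.

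*Sufficiency.* Let $\mathbf z$ be sorted with margin $\Delta>b^*(T)$. By (2), $\phi(\Delta)<\phi(\Delta/T)$. Since $x_2=e^{-\Delta/T}$, this inequality rearranges to

$$
\lambda(1+nx_2)<1+nx_2^T. \tag{5}
$$

In particular $\lambda<1$, because $x_2^T\le x_2$. The function $f(t)=\lambda t-t^T$ is then increasing on $(0,x_2]$, since there $f'(t)=\lambda-Tt^{T-1}\ge\lambda-\lambda^2>0$. Therefore, by (5),

$$
\lambda S_1-S_T=\lambda-1+\sum_{k=2}^Cf(x_k)\le\lambda-1+nf(x_2)<0 .
$$

As in Appendix A.1, the inequality $\lambda S_1<S_T$ makes every term of (3) negative.

**Branch $0<T<1$.** The map $\mathbf z\mapsto\mathbf z/T$ is a bijection from the sorted vectors with margin $\Delta$ to those with margin $\Delta/T$. By the first identity in (4) and the first branch, (1) holds for all sorted $\mathbf z$ with margin $\Delta$ if and only if $\Delta/T>b^*(1/T)$. By Proposition 3.2, this is the same as $\Delta>b^*(T)$. $\qquad\blacksquare$
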